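# HOW MANY ORDER STATISTICS CARRY THE SUPREMUM OF THE STUDENTIZED EMPIRICAL PROCESS?

Claude

*Autonomous unpublished manuscript*

For an i.i.d. sample from a continuous distribution, Eicker obtained an extreme value law for the supremum of the studentized empirical process, and suggested that the range of the supremum can be narrowed. We determine how far, for the two-sided statistic. The fixed sets of ranks that preserve the law are characterized; their size must be of larger order than $\log n\log\log n$, and any such size suffices. For $c\log n\log\log n$ fixed ranks the best possible limit law is found. If the ranks are chosen sequentially, $(1+o(1))\log n/\log\log\log n$ order statistics are necessary and sufficient to recover the statistic on the scale of its limit law, and two rounds are enough. The bound for fixed sets rests on an exact inequality: among periodic sampling schemes of a given rate, the equidistant one detects an exit of the Ornstein–Uhlenbeck process from a symmetric interval at the largest exponential rate.

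*AMS 2020 subject classifications.* Primary 62G30; secondary 60G70, 62L05.

*Key words and phrases.* Studentized empirical process, extreme value distribution, optimal design, adaptive search, total positivity.

## 0. Introduction.

Let $X_{1n}<\dots<X_{nn}$ be an ordered i.i.d. sample from a continuous distribution function $F$. Put $U_k:=F(X_{kn})$ and

$$u_k:=\frac{k}{n+1},\qquad \sigma_k^2:=\frac{u_k(1-u_k)}{n+2},\qquad Y_k:=\frac{U_k-u_k}{\sigma_k}.$$

Up to sign and a negligible error, $Y_k$ is the value of the studentized empirical process at its $k$th jump (Remark 1). For a set $A$ of ranks let $M_n(A):=\max_{k\in A}|Y_k|$, and let $M_n$ be the maximum over all ranks. Write $\log_2n:=\log\log n$, $\log_3n:=\log\log_2n$ and

$$a_n:=(2\log_2n)^{1/2},\qquad t_n=t_n(t):=a_n+\frac{\log_3n+2t}{2a_n}.$$

Eicker [4, Theorem 3] proved that

$$P(M_n<t_n)\to G(t):=\exp(-2e^{-t}/\pi^{1/2}),\qquad t\in\mathbb R. \tag{0.1}$$

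His Proposition 1 shows that about $2n/(\log_2n\log_3n)$ order statistics already produce the limit, and he remarks that the range can probably be narrowed further. For ranges that are intervals the matter was settled by Jaeschke [7]; these must still contain $n^{1-o(1)}$ ranks. Here we admit arbitrary sets of ranks, either fixed in advance (Theorems 1 and 2) or chosen in the light of the values already seen (Theorem 3). In both cases we give a lower bound and a construction that attains it.

The closest earlier work on fixed sets is that of Piterbarg [12], who found the limit laws of maxima of stationary Gaussian processes on *equidistant* grids. The constant in Theorem 2 is the corresponding discrete Pickands constant, in the explicit form given by Siegmund's function $\nu$ [14]. So the attainment half of Theorem 2 is essentially known. The new point is that no irregular set does better. This follows from a nonasymptotic inequality (Theorem 4) for transfer operators of the kind studied, for equal spacings, in [10].

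Sequential search for a maximum has been studied for random walks by Odlyzko [11], who requires an answer that is never wrong, and for Brownian motion on a bounded interval in [1] and [5]. The cost in our problem has a different source, namely finding a short peak in a long stationary stretch. Screening first and refining afterwards is a familiar idea (cf. [6]). Theorem 3 shows that here one screening round is optimal, including the constant, among all sequential procedures.

## 1. Results.

The relevant scale for the ranks is $s_k:=\log(u_k/(1-u_k))\in[-\log n,\log n]$. Let $k(s)$ be a rank for which $s_k$ is nearest to $s$.

**THEOREM 1.** *For nonrandom nonempty sets $A_n$ of ranks the following are equivalent.*

(a) *$P(M_n(A_n)<t_n)\to G(t)$ for all $t$.*

(b) *There are functions $\tilde M_n$ of $(U_k)_{k\in A_n}$ with $a_n(\tilde M_n-M_n)\to0$ in probability.*

(c) *For every $\varepsilon>0$, the set of points of $[-\log n,\log n]$ at distance more than $\varepsilon/\log_2n$ from $\{s_k:k\in A_n\}$ has Lebesgue measure $o(\log n)$.*

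*In particular, such sets with at most $m_n$ elements exist iff $m_n/(\log n\log_2n)\to\infty$.*

At the critical order the unavoidable loss can be given exactly. With $\Phi$ the standard normal distribution function, put

$$\vartheta(c):=\frac c2\exp\Big(-2\sum_{j\ge1}j^{-1}\Phi\big(-(j/c)^{1/2}\big)\Big).$$

**THEOREM 2.** *Let $m_n\sim c\log n\log_2n$ with $0<c<\infty$. For all nonrandom sets $A_n$ of at most $m_n$ ranks and all $t$,*

$$\liminf_nP(M_n(A_n)<t_n)\ge G(t)^{\vartheta(c)}. \tag{1.1}$$

*For $A_n=\{k((2j/m_n-1)\log n):1\le j\le m_n\}$ the probability converges to the right side.*

A *sequential procedure with budget $m_n$* inspects at most $m_n$ of the $U_k$, one at a time. Each rank may depend on the values already seen and on independent randomization. Let $A_n$ be the set of inspected ranks, and let $\mathcal T_n$ be the $\sigma$-field generated by the randomization and the inspected values.

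**THEOREM 3.** *Let $m_n\sim c\log n/\log_3n$ with $0<c\le1$. Every sequential procedure with budget $m_n$ satisfies, for all $t$,*

$$P(M_n<t_n\mid\mathcal T_n)\le G(t)^{1-c}+o_P(1), \tag{1.2}$$

$$\liminf_nP(M_n(A_n)<t_n)\ge G(t)^c. \tag{1.3}$$

*Any $\mathcal T_n$-measurable guess as to whether $M_n<t_n$ is wrong with probability at least*

$$\min\{G(t),\,G(t)^c-G(t)\}-o(1). \tag{1.4}$$

*The bounds (1.3) and (1.4) are attained by a procedure that selects its ranks in two batches. For $c=1$ this procedure has $a_n(M_n-M_n(A_n))\to0$ in probability. For $c<1$ no procedure yields an estimate of $M_n$ with error $o_P(1/a_n)$.*

Let $Z$ be the stationary Ornstein–Uhlenbeck process with mean $0$ and covariance $e^{-|s-s'|/2}$. Let $\mu$ be the law of $|Z(0)|$, and let $P_g(y,z)$ be the transition density of $|Z|$ over time $g$ with respect to $\mu$. For fixed $x>0$ define an operator on $L^2([0,x],\mu)$ by

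$$K_gf(y):=\int_0^xP_g(y,z)f(z)\,\mu(dz).$$

Let $r(g_1,\dots,g_m)$ be the spectral radius of $K_{g_1}\cdots K_{g_m}$. If $Z$ is sampled with the gaps $g_1,\dots,g_m$ repeated periodically, then $r$ is the asymptotic factor, per period, by which the probability of seeing only values in $[-x,x]$ decays.

**THEOREM 4.** *For all $x>0$, $m\ge2$ and $g_1,\dots,g_m>0$ with arithmetic mean $\bar g$,*

$$r(g_1,\dots,g_m)\ge r(\bar g,\dots,\bar g)=\|K_{\bar g}\|^m,$$

*with equality only if all gaps are equal.*

**REMARK 1.** Let $\hat V_n=n^{1/2}(F_n-F)/(F_n(1-F_n))^{1/2}$, where $F_n$ is the empirical distribution function. With $k':=\min(k,n-k)\ge1$,

$$\hat V_n(X_{kn}+)=-Y_k\big(1+O(1/k')\big)+O(k'^{-1/2}).$$

By (2.1) and (2.2) below, Theorems 1–3 therefore also hold with these values in place of the $Y_k$.

## 2. Tools, proofs and remarks.

We abbreviate

$$N:=\log n,\quad L:=\log_2n,\quad \ell:=\log_3n,\quad a:=a_n,\quad \lambda:=-\log G(t).$$

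Except in the proof of Theorem 4, $x:=t_n(t)$. With $\varphi:=\Phi'$ we have

$$x\varphi(x)\sim\frac{\lambda}{2N},\qquad 1-\Phi(x)\sim\frac{\lambda}{4NL}.$$

An error $o(1/a)$ in $x$ amounts to an error $o(1)$ in $t$, which is harmless because $G$ is continuous. Let $I:=[-\lceil N\rceil,\lceil N\rceil]$. Its unit subintervals with integer ends are called *cells*. "Whp" means with probability tending to one.

**THEOREM 2.1** [2]. *The sample and a Brownian bridge $B$ can be constructed together so that $\max_k|n^{1/2}(U_k-u_k)-B(u_k)|=O_P(n^{-1/2}\log n)$.*

As a function of $s=\log(u/(1-u))$, the process $B(u)/(u(1-u))^{1/2}$ is a version of $Z$. Its modulus of continuity on $I$ at scale $\delta\in[N^{-5},1]$ is $O_P((\delta L)^{1/2})$. For $|s|\le N-4L$ the $s_k$ have spacings $O(N^{-4})$. Hence

$$\sup_{|s|\le N-4L}|Y_{k(s)}-Z(s)|=O_P(1/N). \tag{2.1}$$

Write $U_k$ as a ratio of partial sums of exponential variables. The law of the iterated logarithm then gives the first of the bounds

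$$\max_{|s_k|>N-5L}|Y_k|=o_P(a),\qquad \sup_{s\in I,\ |s|>N-5L}|Z(s)|=o_P(a). \tag{2.2}$$

The second holds because only $O(L)$ cells are involved.

**THEOREM 2.2** ([9, Section 12.2], [14], [3]). *As $y\to\infty$,*

$$P\big(\max_{[0,1]}Z>y\big)\sim y\varphi(y)/2. \tag{2.3}$$

*If moreover $\delta y^2\to4/c\in(0,\infty)$, then*

$$P\big(\max_{0\le j\le1/\delta}Z(j\delta)>y\big)\sim\vartheta(c)\,y\varphi(y)/2. \tag{2.4}$$

*Finally, $P(\max_I|Z|\le t_n(t))\to G(t)$.*

The last assertion extends to arbitrary sets as follows. For closed $S\subset I$ put

$$\Lambda(S):=2\sum_{\text{cells }C}P\big(\max_{S\cap C}Z>x\big).$$

**LEMMA 2.1.** *For fixed $t$, uniformly in $S$,*

$$P(\max_S|Z|\le x)=e^{-\Lambda(S)}+o(1).$$

PROOF. Group the cells into consecutive blocks of $\lceil L^2\rceil$, the last possibly shorter. Let $p_j(S)$ be the probability that $|Z|$ exceeds $x$ on the part of $S$ in block $j$. By (2.3), $\max_jp_j=O(L^2/N)$ and $\sum_jp_j=O(1)$.

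Deleting the first $\lceil4L\rceil$ cells of each block changes both $\sum_jp_j$ and the probability in question by $O(1/L)$. By the Markov property, the past and the future of $Z$ at lag $4L$ are independent up to $O(N^{-2})$ in total variation. Thus

$$P(\max_S|Z|\le x)=\exp\Big(-\sum_jp_j(S)\Big)+o(1).$$

Let $W_j(S)$ count the pairs, consisting of a cell $C$ of block $j$ and a sign, for which $\pm Z$ exceeds $x$ on $S\cap C$. Then

$$\Lambda(S)-\sum_jp_j(S)=\sum_jE(W_j(S)-1)^+,$$

which is nonnegative and increasing in $S$. For $S=I$ both terms on the left tend to $\lambda$ by Theorem 2.2. ∎

We also use the following representation. Given $Z(b)=z$, for $0\le s\le1$,

$$xe^{s/2}\big(Z(b+s)-x\big)=x(z-x)+W(v)-x^2(e^{s/2}-1), \tag{2.5}$$

where $W$ is a standard Brownian motion and $v:=x^2(e^s-1)$. The term $x^2(e^{s/2}-1)$ lies between $v/3$ and $v/2$.

**PROOF OF THEOREM 1.**

(1) *(c) implies (a).* Let $S:=\{s_k:k\in A_n\}$. By (2.1), (2.2) and Lemma 2.1 it is enough to prove $\liminf\Lambda(S)\ge\lambda$.

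Fix $\eta,\varepsilon>0$ and cut each cell into pieces of length $\delta:=1/\lceil L/\varepsilon\rceil$. Call a piece bad if it is the last in its cell or if the next piece misses $S$. By (c) there are $o(NL)$ bad pieces.

For large $n$, (2.5) shows that the process started at or above $x+\eta/x$ stays above $x$ for a time $2\delta$ with probability at least

$$\beta:=P\big(\eta+W(v)-v/2>0\text{ for all }v\le5\varepsilon\big).$$

By the strong Markov property, $Z$ reaches $x+\eta/x$ in a given piece with probability at most $(1-\Phi(x))/\beta$. The sum of these probabilities over the bad pieces is $o(1)$.

Now stop $Z$, in each cell, at the first time it is at least $x+\eta/x$. If this time falls in a piece that is not bad, then $Z$ exceeds $x$ at a point of $S$ in that cell with conditional probability at least $\beta$. By (2.3),

$$\Lambda(S)\ge\beta e^{-\eta}\lambda-o(1).$$

Let $\varepsilon\to0$, so that $\beta\to1$, and then let $\eta\to0$.

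(2) *(a) implies (b).* Since $M_n(A_n)\le M_n$, we have $P(M_n(A_n)<t_n\le M_n)\to0$ for every $t$. By tightness, $\tilde M_n=M_n(A_n)$ will do.

(3) *(b) implies (c).* Suppose (c) fails. Then for some $\varepsilon>0$, along a subsequence, there is a set $S'\subset[-N+5L,N-5L]$ with the following properties: it has $\asymp NL$ points, they are at least $3\varepsilon/L$ apart, and each is farther than $2\varepsilon/L$ from $S$.

For $b\in S'$ consider the event

$$\{x<Z(b)\le x+1/x,\ \ Z\le x\text{ on }[b+\varepsilon/L,\,b+1]\}.$$

These events are disjoint for $b$ in the same cell. By (2.5), each has probability at least

$$P(x<Z(0)\le x+1/x)\;P\big(W(v)\le v/3-1\text{ for all }v\ge\varepsilon\big).$$

Hence $\liminf\Lambda(S')\ge c_1\lambda$, with $c_1>0$ independent of $t$.

Fix $t$ and apply this bound and Lemma 2.1 at a sufficiently negative $t'$. With probability as close to one as we please, some $b\in S'$ has $|Z(b)|>t_n(t')$. The expected number of such $b$ is bounded. Given $Z(b)$, the variables $Z(b\pm\varepsilon/L)$ are normal with mean $Z(b)(1-O(1/L))$ and variance $O(1/L)$.

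Call the set of ranks strictly between $i=k(b-\varepsilon/L)$ and $j=k(b+\varepsilon/L)$ the *hole* at $b$. The holes are disjoint and miss $A_n$. Let $H$ be the event that for some hole either $Y_i,Y_j$ or $-Y_i,-Y_j$ both lie in $[x-C/a,\,2a]$. By the preceding paragraph and (2.1), the constant $C$ can be chosen so that $P(H)\ge1-G(t)/2$ for large $n$.

(4) Let $\mathcal G$ be generated by all order statistics outside the holes, so that $H\in\mathcal G$. On $H$ select a hole as above, say with positive values, and let $k:=\lfloor(i+j)/2\rfloor$. Given $\mathcal G$,

$$U_k-u_k=(1-\bar\theta)(U_i-u_i)+\bar\theta(U_j-u_j)+(U_j-U_i)(\theta-\bar\theta),$$

where $\theta$ is Beta$(k-i,j-k)$ with mean $\bar\theta$.

Since $\sigma_i/\sigma_k$ and $\sigma_j/\sigma_k$ are $1+O(1/L)$, the first two terms contribute at least $x-O(1/a)$ to $Y_k$. Further, $j-i\asymp(n\sigma_k)^2/L$, and $n\sigma_k$ is at least of order $N^2$. It follows that $U_j-U_i\sim(j-i)/n$. So the third term contributes an asymptotically normal centered variable with standard deviation $\asymp1/a$. Therefore

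$$P(M_n\ge x\mid\mathcal G)\ge c_2>0\quad\text{on }H.$$

If (b) held, the event $E:=\{\tilde M_n<x\}\in\mathcal G$ would differ from $\{M_n<x\}$ by a set of probability $o(1)$. Then $c_2P(E\cap H)\to0$, whereas $P(E\cap H)\ge G(t)/2-o(1)$. This contradiction proves (c).

Finally, (c) forces $|A_n|\ge(1-o(1))NL/\varepsilon$ for every $\varepsilon$. Conversely, the sets described in Theorem 2 satisfy (c) when $m_n/(NL)\to\infty$. ∎

**PROOF OF THEOREM 4.** Fix $x$, $m$ and $T=\sum g_i$. We show that every critical point of $\log r$ on the simplex of gaps is a strict local minimum, and deduce that there is only one. The inner product of $L^2([0,x],\mu)$ is written $\langle\cdot,\cdot\rangle$.

(1) *The kernels.* With $\rho:=e^{-g/2}$,

$$P_g(y,z)=(1-\rho^2)^{-1/2}\exp\Big(-\frac{\rho^2(y^2+z^2)}{2(1-\rho^2)}\Big)\cosh\frac{\rho yz}{1-\rho^2}.$$

Thus $K_gf$ is smooth on $[0,\infty)$, with derivative zero at $0$. Also $\partial_gP_g=\mathcal LP_g$ in either variable, where $\mathcal Lf:=(f''-zf')/2$. If $f'(0)=h'(0)=0$, integration by parts gives

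$$\langle\mathcal Lf,h\rangle-\langle f,\mathcal Lh\rangle=\varphi(x)\big(f'(x)h(x)-f(x)h'(x)\big). \tag{2.6}$$

Extend the gaps periodically, and choose times $\tau_i$, $i\in\mathbb Z$, with $\tau_{i+1}-\tau_i=g_i$. For $l<i$ let $P_{li}(y,z)$ be the kernel of $K_{g_l}\cdots K_{g_{i-1}}$. Then

$$\partial_y\partial_z\log P_{li}(y,z)>0\qquad(y,z>0). \tag{2.7}$$

For one factor this is seen from the formula for $P_g$. For a composition of two kernels satisfying (2.7), the mixed derivative is the covariance of two strictly increasing functions of the intermediate variable. This is the composition rule of total positivity [8].

(2) *First derivatives.* The kernels are continuous and strictly positive on $[0,x]^2$. By the Perron–Jentzsch theorem, $r$ is a simple, strictly dominant eigenvalue with positive left and right eigenfunctions. All three therefore depend smoothly on the gaps. We obtain positive functions $f_i,h_i$ with

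$$f_{i+1}=K_{g_i}f_i,\quad f_{i+m}=rf_i,\qquad h_i=K_{g_i}h_{i+1},\quad h_i=rh_{i+m},$$

normalized by $\langle f_i,h_i\rangle=1$. First order perturbation gives

$$\partial\log r/\partial g_i=\langle f_i,(\partial_gK_{g_i})h_{i+1}\rangle. \tag{2.8}$$

Let $D_i:=\partial/\partial g_{i-1}-\partial/\partial g_i$. This is the derivative under a common shift of all $\tau_l$ with $l\equiv i\pmod m$. Put

$$\alpha_i:=f_i'(x)/f_i(x),\qquad \beta_i:=h_i'(x)/h_i(x).$$

By (2.6) and (2.8),

$$D_i\log r=\varphi(x)f_i(x)h_i(x)(\alpha_i-\beta_i). \tag{2.9}$$

So a point of the open simplex is critical iff $\alpha_i=\beta_i$ for all $i$.

(3) *Second derivatives at a critical point.* Let $j\not\equiv i\pmod m$, normalize $f_i$ by $\langle f_i,1\rangle=1$, and put $\psi:=D_j\log f_i$. For every integer $J\ge1$,

$$f_i(z)=r^{-J}\int_0^xf_i(y)P_{i-Jm,\,i}(y,z)\,\mu(dy).$$

Apply $D_j$, use (2.6) at each shifted time $\tau_l$, and divide by $f_i(z)$. The result is

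$$\psi(z)=-JD_j\log r+(Q^J\psi)(z)+\varphi(x)\sum_{\substack{i-Jm<l<i\\ l\equiv j}}q_l(z)b_l(z), \tag{2.10}$$

where

$$q_l(z):=\frac{f_l(x)P_{li}(x,z)}{f_i(z)},\qquad b_l(z):=\alpha_l-(\partial_y\log P_{li})(x,z),$$

and $Q$ is the Markov kernel from $z$ to $y\in[0,x]$ with $\mu$-density $f_i(y)P_{i-m,i}(y,z)/(rf_i(z))$.

This density is bounded below on $[0,x]^2$, so the oscillation of $Q^{J-1}\psi$ on $[0,x]$ tends to zero. It is also smooth in $z$, so $(Q^J\psi)'(x)\to0$.

We now determine three signs from (2.7).

- Directly, $b_l'(x)<0$.
- The number $\alpha_i$ is an average of $(\partial_z\log P_{li})(y,x)$ over $y\in[0,x]$. Hence $\alpha_i<(\partial_z\log P_{li})(x,x)$, that is, $q_l'(x)>0$.
- The number $\beta_l$ is an average of $(\partial_y\log P_{li})(x,z)$ over $z\in[0,x]$. Hence $\beta_l<(\partial_y\log P_{li})(x,x)$. At a critical point $\alpha_l=\beta_l$, and so $b_l(x)<0$.

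Thus $(q_lb_l)'(x)<0$ for every $l$. Differentiating (2.10) at $x$ and letting $J\to\infty$ gives

$$D_j\alpha_i=\psi'(x)<0.$$

Reversal of time interchanges $f$ and $h$ and reverses the shift, so $D_j\beta_i>0$. By (2.9), $D_jD_i\log r<0$ at the critical point.

The symmetric matrix $(D_iD_j\log r)_{i,j\le m}$ thus has negative off-diagonal entries. Its rows sum to zero, since $\sum_jD_j=0$. Its quadratic form is therefore

$$\sum_{i<j}|D_iD_j\log r|\,(\xi_i-\xi_j)^2.$$

This is positive for every shift $\xi$ of the times that changes the gaps. Every critical point is consequently a nondegenerate local minimum on the simplex.

(4) *Small gaps.* In this step constants depend only on $x,m,T$. If $g_i\ge T/m$, then (2.8) is bounded, because $|\partial_gP_g|/P_g$ is bounded for $T/m\le g\le T$ and $y,z\in[0,x]$. We claim that (2.8) tends to $-\infty$ as $g_i\to0$, uniformly in the other gaps.

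By (2.7), $|Z|$ is stochastically monotone, so $K_g$ preserves nonnegative nonincreasing functions. The $f_i$ and $h_i$ are limits of normalized iterates of the function $1$, and are therefore nonincreasing.

After the operator of a largest gap has been applied to a positive function, the ratio of minimum to maximum on $[0,x]$ is bounded below. Each further operator multiplies this ratio by at least $\Phi(x)-\frac12$, because $\Phi(x)-\frac12\le K_g1\le1$ on $[0,x]$. Hence

$$f_i(x)h_{i+1}(x)\ge c_3f_i(0)h_{i+1}(0)\ge c_3\langle f_i,K_{g_i}h_{i+1}\rangle=c_3>0.$$

On $[0,x]$, write $f_i$ and $h_{i+1}$ as positive mixtures of indicators of intervals $[0,y]$. The weights at $y=x$ are $f_i(x)$ and $h_{i+1}(x)$. With $\varphi_\rho$ the standard bivariate normal density of correlation $\rho=e^{-g/2}$, Plackett's identity [13] gives

$$\partial_gP\big(|Z(0)|\le y,\ |Z(g)|\le z\big)=-\rho\big(\varphi_\rho(y,z)-\varphi_\rho(y,-z)\big)\le0.$$

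At $y=z=x$ this tends to $-\infty$ as $g\to0$. The claim follows.

(5) *Uniqueness.* Let $\Delta:=\{g:\sum g_i=T,\ \min g_i\ge\varepsilon\}$. Call a point of $\Delta$ stationary if $\log r$ has no negative derivative there in a feasible direction. For small $\varepsilon$, step (4) shows that no boundary point is stationary: one may move length from a largest gap to a smallest. By step (3), the stationary points are then finitely many nondegenerate local minima.

Consider a gradient descent step of sufficiently small fixed step size, followed by projection onto $\Delta$. This map is continuous and strictly lowers $\log r$ at nonstationary points, so the limit points of each orbit are stationary. Each stationary point attracts a neighborhood of itself. The basins of attraction are thus disjoint, relatively open, and cover the connected set $\Delta$. Hence there is exactly one stationary point.

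This point is the unique minimizer of $r$ on $\Delta$. Since $r$ is invariant under cyclic permutation of the gaps, it is $(\bar g,\dots,\bar g)$. Let $\varepsilon\to0$. Finally, $r(\bar g,\dots,\bar g)=\|K_{\bar g}\|^m$ because $K_{\bar g}$ is self-adjoint. ∎

**PROOF OF THEOREM 2.** Enlarge $\{s_k:k\in A_n\}$ to a set $\tau_1<\dots<\tau_m$ of exactly $m=m_n$ points of $[-N,N]$. Let $g_1,\dots,g_{m-1}$ be its gaps, and define $g_m\ge L$ by $\sum g_i=2N+L$. Then

$$\gamma:=\max_{[0,x]^2}P_{g_m}=1+o(1).$$

For the positive eigenfunction $h$ of $K_{g_1}\cdots K_{g_m}$ we have $K_{g_m}h\le\gamma\langle1,h\rangle$. Therefore

$$r(g_1,\dots,g_m)\le\gamma\langle1,K_{g_1}\cdots K_{g_{m-1}}1\rangle=\gamma P\big(\max_i|Z(\tau_i)|\le x\big).$$

By Theorem 4 the left side is at least

$$\|K_{\bar g}\|^m\ge\langle1,K_{\bar g}^m1\rangle=P\big(\max_{0\le j\le m}|Z(j\bar g)|\le x\big).$$

Here $\bar gx^2\to4/c$. After a shift the grid spans $I$ up to $O(L)$ cells, which are negligible by (2.3). By (2.4) and Lemma 2.1, the last probability tends to $e^{-\vartheta(c)\lambda}$. Together with (2.1) and (2.2) this proves (1.1). The same computation for the equidistant grid proves attainment. ∎

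**PROOF OF THEOREM 3.** Call the multiples of $1/\lceil L^4\rceil$ *fine points*. Uniformly over the cells, the maximum of $|Z|$ on a cell is within $O_P(L^{-3/2})$ of its maximum over the fine points of the cell. Note also that $t_n(t)-a\ge\ell/(4a)$ eventually, for every $t$.

(1) *The two-batch procedure.* Put $d:=2\ell-4\log\ell$. Let $J$ be the interval centered at $0$ of length

$$\min\{2N-8L,\ (1-1/\ell)m_nd\}\sim2cN.$$

Choose at most $|J|/d+1$ *coarse points* in $J$ so that every point of $J$ is within $d/2$ of one of them.

In the first batch, inspect $k(b)$ for each coarse point $b$, and flag $b$ if $|Y_{k(b)}|>\ell/2$. In the second batch, inspect $k(s)$ for all fine $s\in J$ within $d/2$ of a flagged point, as far as the budget permits.

By (2.1), whp a flag at $b$ requires $|Z(b)|>\ell/2-1$. The second batch thus asks for

$$O_P\big(NL^4e^{-\ell^2/9}\big)=o_P(m_n/\ell)$$

ranks, so whp the budget suffices.

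If $|s-b|\le d/2$, the correlation of $Z(s)$ and $Z(b)$ is at least $e^{-d/4}=\ell L^{-1/2}$. When $|Z(s)|>a$, the conditional mean of $Z(b)$ therefore has modulus at least $2^{1/2}\ell$. Hence

$$P\big(|Z(s)|>a,\ |Z(b)|\le\ell/2+1\big)\le2N^{-1}e^{-\ell^2/3}$$

for large $n$. There are $O(NL^4)$ fine points, so whp every fine $s\in J$ with $|Z(s)|>a$ is inspected.

By Lemma 2.1, $P(\max_J|Z|\le t_n)\to G(t)^c$. In particular, such fine points exist whp. It follows that

$$M_n(A_n)=\max_J|Z|+o_P(1/a),$$

and (1.3) is attained. Guessing $M_n<t_n$ exactly when $M_n(A_n)<t_n$ has limiting error probability $G(t)^c-G(t)$. Always guessing $M_n\ge t_n$ has limiting error probability $G(t)$. So (1.4) is attained as well. For $c=1$ we get $a(M_n-M_n(A_n))\to0$ in probability, as in step (2) of the proof of Theorem 1.

(2) *Filling in the unseen values.* For the lower bounds let $c<1$; for $c=1$ they are trivial. Add $U_0=0$ and $U_{n+1}=1$ to the inspected values.

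Given $\mathcal T_n$, the values between consecutive inspected ranks $i<j$ are ordered uniform variables on $(U_i,U_j)$, independently for different gaps. This is true for fixed ranks. It remains true for sequential ones, because the event that a specified list of ranks is chosen depends only on the values at those ranks and on the randomization.

Take an ordered uniform sample $(U_k')$, with associated $Y'$ and $Z'$ as in (2.1), all independent of $\mathcal T_n$. Without changing the joint law of the procedure and the sample, we may assume that

$$U_k=U_i+\theta_k(U_j-U_i),\qquad\theta_k:=\frac{U_k'-U_i'}{U_j'-U_i'}\qquad(i<k<j).$$

Then

$$U_k-U_k'=(1-\theta_k)(U_i-U_i')+\theta_k(U_j-U_j'),$$

with $\theta_k\le U_k'/U_j'$ and $1-\theta_k\le(1-U_k')/(1-U_i')$.

By the strong law for exponential sums, the ratios $U_k'/u_k$ and $(1-U_k')/(1-u_k)$, and their reciprocals, are $O_P(1)$ uniformly in $k$. Moreover,

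$$\frac{u_k\sigma_j}{u_j\sigma_k}=e^{-(s_j-s_k)/2},\qquad\frac{(1-u_k)\sigma_i}{(1-u_i)\sigma_k}=e^{-(s_k-s_i)/2}.$$

Consequently, uniformly in uninspected $k$,

$$|Y_k-Y_k'|\le O_P(1)\sum_ie^{-|s_k-s_i|/2}\big(|Y_i|+|Y_i'|\big), \tag{2.11}$$

where the sum is over the at most two neighbors of $k$ in $A_n$.

(3) *The unexplored region.* Put $w:=\ell+4\log\ell$. Let $R$ be the union of those cells in $[-N+5L,N-5L]$ whose distance from $s_i$ is

- at least $w$ for every $i\in A_n$, and
- at least $3\ell$ for every $i\in A_n$ with $|Y_i|>\ell$.

This set is $\mathcal T_n$-measurable. The first requirement removes length at most $m_n(2w+2)\sim2cN$.

Whatever the procedure does, the number of cells containing any $s_k$ with $|Y_k|>\ell$ is $O_P(L+N\ell e^{-(\ell-1)^2/2})$, by (2.1) and (2.3). So the second requirement removes length $o_P(N)$. Thus $|R|\ge2N(1-c-o_P(1))$. Since $Z'$ is independent of $\mathcal T_n$, Lemma 2.1 gives

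$$P\big(\max_R|Z'|\le t_n\mid\mathcal T_n\big)\le G(t)^{1-c}+o_P(1). \tag{2.12}$$

(4) *The peak of $Z'$ on $R$ is present in the sample.* Let $s^*$ maximize $|Z'|$ over the fine points of $R$, and let $\kappa:=k(s^*)$. By (2.12), $|Z'(s^*)|>a$ whp.

For jointly normal standard variables $\xi,\xi'$ with correlation $\rho$, and $y>0$, Markov's inequality applied to $e^{a\xi+y\xi'}$ yields

$$P(\xi>a,\ \xi'>y)\le\exp\big(-(a^2+y^2)/2+\rho ay\big).$$

There are $O(NL^4)$ pairs $(s,i)$ with $s$ a fine point of $R$, $i\in A_n$ and $|s-s_i|<3\ell$. For each of them the correlation is at most $e^{-w/2}=L^{-1/2}\ell^{-2}$. Given $\mathcal T_n$, the probability that some such pair has $|Z'(s)|>a$ and $|Z'(s_i)|>\ell-1$ is therefore

$$O\big(L^4e^{-(\ell-1)^2/2}\big)=o(1).$$

So whp each neighbor $i$ of $\kappa$ is of one of two kinds. Either $|s^*-s_i|\ge3\ell$, and its term in (2.11) is $O_P(aL^{-3/2})$. Or $w\le|s^*-s_i|<3\ell$ and $|Y_i|,|Y_i'|\le\ell$, and its term is $O_P(L^{-1/2}/\ell)$. Both are $o_P(1/a)$. Hence

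$$M_n\ge|Y_\kappa|=\max_R|Z'|+o_P(1/a),$$

and (1.2) follows from (2.12).

(5) *Consequences.* Put $\pi_n:=P(M_n<t_n\mid\mathcal T_n)$ and $\pi^*:=G(t)^{1-c}$. Then $E\pi_n\to G(t)$, and $\pi_n=0$ unless $M_n(A_n)<t_n$. By (1.2),

$$G(t)\le\pi^*P(M_n(A_n)<t_n)+o(1),$$

which is (1.3).

Any guess is wrong with probability at least $E\min(\pi_n,1-\pi_n)$. For $0\le p\le\pi^*$,

$$\min(p,1-p)\ge p\,\min(1,\ 1/\pi^*-1).$$

Taking expectations gives (1.4).

An estimate of $M_n$ with error $o_P(1/a)$ would yield a guess whose error probability tends to zero. For $c<1$ this contradicts (1.4). ∎

## REFERENCES

[1] Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *J. Complexity* **39** 17–37.

[2] Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

[3] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

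[4] Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116–138.

[5] Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *Adv. Neural Inf. Process. Syst.* **31**. arXiv:1901.04884.

[6] Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57** 6222–6235.

[7] Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

[8] Karlin, S. (1968). *Total Positivity*, **1**. Stanford Univ. Press.

[9] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

[10] Majumdar, S. N., Bray, A. J. and Ehrhardt, G. C. M. A. (2001). Persistence of a continuous stochastic process with discrete-time sampling. *Phys. Rev. E* **64** 015101.

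[11] Odlyzko, A. M. (1995). Search for the maximum of a random walk. *Random Structures Algorithms* **6** 275–295.

[12] Piterbarg, V. I. (2004). Discrete and continuous time extremes of Gaussian processes. *Extremes* **7** 161–177.

[13] Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

[14] Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer, New York.
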